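\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\scr}[1]{\mathcal{#1}}
\newcommand{\pf}[1]{\smallskip\noindent{\bf Proof of #1:}}
\newcommand{\epf}{\hfill$\square$\smallskip}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\diag}{diag}

\title{The Dimension of a Distributed Observer for a Linear System with Locally Measured Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Time-invariant linear distributed observers are constructed for an $m$-channel, $n$-dimensional system $\dot x=Ax+Bu$, $y_i=C_ix+D_iu$, whose input is arbitrary and is sensed only through the $y_i$. Neighbors in a fixed, strongly connected graph exchange estimator states and sensed signals. Each agent reads its estimate from its own state and signal. Under two conditions which are necessary for arbitrarily fast estimation, absence of zeros and a local rank condition, the entire spectrum can be assigned with at most $mn+m-1+32\nu\Gamma$ states. Here $\nu\le n$ is an index of the system which vanishes if there is no input or if $B$ has independent columns, and $\Gamma\le m(2+\ln m)$ is a sum of distance domination numbers of the graph. The input-free case is a theorem of Wang and Morse. For every connected undirected graph and all $n\ge2\nu$, the bound is optimal in the worst case to within an absolute constant factor. On paths and rings, with $n\ge2$, the worst-case dimension is thus of order $mn\log m$. When $\nu=0$, the least dimension of each agent's estimator is found exactly for all sufficiently fast convergence rates.
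\end{abstract}

\section{Introduction}

A classical observer is given the input of the process it watches and cancels that input from its error equation, so inputs cost it no states. In a network, an input may be known only to the agent who applies it. For a jointly observable, $n$-dimensional process \emph{without} inputs, Wang and Morse \cite{wm} proved that $m$ agents on a strongly connected graph can estimate the state with an observer of total dimension $mn+m-1$ whose spectrum is arbitrary. They closed by asking, among other things, how to treat locally measured inputs and how small a distributed observer can be. This paper extends their theorem to processes with inputs and determines how many states the extension costs.

\subsection{The Problem}

There are $m\ge2$ agents, with labels in $\m=\{1,\ldots,m\}$. The set $\scr N_i$ consists of $i$ and the labels of the agents from which agent $i$ receives. The neighbor graph $\N$ has an arc from $j$ to $i$ for each $j\in\scr N_i\setminus\{i\}$. Agent $i$ senses $y_i$, where
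\begin{equation}\label{sys}
\dot x=Ax+Bu,\qquad y_i=C_ix+D_iu,\quad i\in\m,
\end{equation}
$x\in\R^n$, and $u$ is any continuous signal, bounded or not. We write $y,C,D$ for the stacked $y_i,C_i,D_i$. The model allows for disturbances which nobody measures. It also contains the case raised in \cite{wm}, namely
\begin{equation}\label{local}
\dot x=Ax+\sum_{i\in\m}B_iu_i,\qquad y_i=\col\{C_i^0x,u_i\}.
\end{equation}

Agent $i$ has an estimator with state $z_i\in\R^{n_i}$ and equations
\begin{align}
\dot z_i&=\sum_{j\in\scr N_i}(H_{ij}z_j+K_{ij}y_j),\label{ob1}\\
x_i&=M_iz_i+N_iy_i.\label{ob2}
\end{align}
We abbreviate \eqref{ob1} as $\dot z=Hz+Ky$. For $\alpha\ge0$, a matrix is \emph{$\alpha$-stable} if its eigenvalues have real parts less than $-\alpha$. The estimators form a \emph{distributed observer of rate $\alpha$} if $H$ is $\alpha$-stable and $e^{\alpha t}(x_i-x)\to0$ for all $i$, all inputs and all initial states. The observer's \emph{dimension} is $\sum_in_i$. The formulation in \cite{wm} permits the wider readout
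\begin{equation}\label{wide}
x_i=\sum_{j\in\scr N_i}(M_{ij}z_j+N_{ij}y_j),
\end{equation}
although the observer built there does not need it. The readout is \eqref{ob2} unless we say otherwise.

A complex number $\mu$ is a \emph{zero} of \eqref{sys} if $(\mu I-A)\xi=B\upsilon$, $C\xi+D\upsilon=0$ has a complex solution with $\xi\ne0$. Let
\[
\scr X_i=\{x:C_ix\in\im D_i\}.
\]
We use two conditions, which are network versions of Hautus's conditions for unknown input observers \cite{hautus}.
\begin{itemize}
\item[(A1)] System \eqref{sys} has no zeros.
\item[(A2)] For each $i$, if $B\upsilon\in\scr X_i$ and $D_j\upsilon=0$ for all $j\in\scr N_i$, then $B\upsilon=0$.
\end{itemize}
Both are necessary for observers of every rate to exist (Lemma \ref{nec}). For \eqref{local}, (A1) is joint observability. Without inputs, (A2) is vacuous.

Two integers govern the dimension. Let $\scr E_\mu$ be the space of $\xi\in\mathbb C^n$ such that for each $i$ there is a $\upsilon^i$ with
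\begin{equation}\label{hidden}
(\mu I-A)\xi=B\upsilon^i,\qquad C_j\xi+D_j\upsilon^i=0,\quad j\in\scr N_i.
\end{equation}
Thus the motion $e^{\mu t}\xi$ can be hidden from any one neighborhood by an input chosen for that neighborhood. The \emph{index} of the system is
\[
\nu=\max_{\mu\in\mathbb C}\dim\scr E_\mu .
\]
If $\ker B\subset\ker D$, the vectors $D\upsilon^i$ coincide, and so (A1) implies $\nu=0$. This covers systems without inputs and systems in which $B$ has independent columns.

Next, let $\gamma_t$ be the least size of a set of vertices which every vertex of a strongly connected $\N$ can reach in at most $t$ arcs. Let $\varrho$ be the least $t$ with $\gamma_t=1$, and put
\[
\Gamma=\gamma_0+\gamma_1+\cdots+\gamma_\varrho .
\]
In a spanning tree directed toward its root, take the root and the smallest of the $t+1$ classes of depth modulo $t+1$. This gives $\gamma_t\le1+m/(t+1)$, so $m\le\Gamma\le m(2+\ln m)$. On undirected paths and rings $\gamma_t\ge m/(2t+1)$, whence $\Gamma\ge\frac12m\ln m$. On square grids $\Gamma=O(m)$.

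\subsection{Background}

For input-free processes, the $m-1$ additional states of \cite{wm} go back to Park and Martins \cite{pm}. Later designs dispense with them when only stability or a rate is prescribed \cite{ms,han1,nozal}, and Han et al.\ \cite{han2} attain any rate with $mn-\sum_i\operatorname{rank}C_i$ states.

For processes with inputs, Yang et al.\ \cite{yang} and Cao and Wang \cite{cao1,cao2} give full and reduced order designs. These use a rank condition at each agent and require the agents' undetectable subspaces to intersect trivially. Zhao et al.\ \cite{zhao} relax the rank condition; in continuous time they use a discontinuous observer and a bound on the input. Closest in method to the case $\nu=0$ of our first theorem is the work of Disar\`o, Fattore and Valcher \cite{dfv}. They use decentralized control theory to characterize when a discrete-time observer with augmented states exists.

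Our concern is with dimension and spectrum. For strongly connected graphs, under (A1) and (A2), we prove three results. Theorem \ref{main} assigns the whole spectrum with at most $mn+m-1+32\nu\Gamma$ states. Theorem \ref{lower} shows that on every connected undirected graph, for $n\ge2\nu$, some system of the form \eqref{local} requires $(mn+\nu\Gamma)/22$ states merely for convergence. Thus no bound proportional to $mn$ holds for the problem raised in \cite{wm}. We know of no earlier lower bound of this kind. Theorem \ref{least} shows that for fast rates agent $i$ needs $\dim\scr X_i$ states, and that these dimensions suffice for every rate exactly when $\nu=0$.

\section{Observer Design Equations}\label{sec:design}

We begin with identities which every observer of rate $\alpha$ satisfies. Let $T_i(s)$ be its transfer matrix from $y$ to $x_i$. Suppose $\re s\ge-\alpha$ and $(sI-A)\xi=B\upsilon$. Then $u=e^{st}\upsilon$, $x=e^{st}\xi$, $z=e^{st}(sI-H)^{-1}K(C\xi+D\upsilon)$ is a complex solution. Its error is a constant vector times $e^{st}$, and must therefore vanish. Hence, for either readout,
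\begin{equation}\label{interp}
\xi=T_i(s)(C\xi+D\upsilon).
\end{equation}
Put $\xi=(sI-A)^{-1}B\upsilon$ and compare the coefficients of $s^0$ and $s^{-1}$ at infinity. For the readout \eqref{ob2} this gives
\begin{equation}\label{d1}
\boxed{N_iD_i=0,\qquad B=N_iC_iB+M_i\sum_{j\in\scr N_i}K_{ij}D_j}
\end{equation}
In particular $N_iC_i\scr X_i=0$.

Call $\alpha$ \emph{fast} if no eigenvalue of $A$ has real part less than $-\alpha$. For such $\alpha$ the spectra of $A$ and $H$ are disjoint, so the first of the equations
\begin{equation}\label{d2}
\boxed{VA=HV+KC,\qquad I=M_iV_i+N_iC_i}
\end{equation}
has a solution $V=\col\{V_i\}$. The second equation then holds too. Indeed, with $u=0$ and $z=Vx$ the error is $(M_iV_i+N_iC_i-I)e^{At}x(0)$, and no nonzero signal of this form is $o(e^{-\alpha t})$.

\begin{lemma}\label{nec}
Let $\N$ be any graph, and suppose that an observer of rate $\alpha$ is given.

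(a) Condition (A2) holds, and every zero has real part less than $-\alpha$.

(b) If $\alpha$ is fast, then $n_i\ge\dim\scr X_i$ for all $i$. If in addition equality holds for all $i$, then $\scr E_\mu=0$ whenever $\re\mu\ge-\alpha$.
\end{lemma}

\pf{Lemma \ref{nec}} Part (a) follows at once from \eqref{d1} and \eqref{interp}. For (b), \eqref{d2} shows that $M_iV_i$ is the identity on $\scr X_i$, which gives the inequality. In the case of equality each $M_i$ is injective. By \eqref{d1} and \eqref{d2}, $M_iV_iB=M_i\sum_jK_{ij}D_j$, so $VB=KD$. If $0\ne\xi\in\scr E_\mu$, then \eqref{hidden} gives
\[
\mu V_i\xi=V_i(A\xi+B\upsilon^i)=\sum_{j\in\scr N_i}H_{ij}V_j\xi,\quad i\in\m.
\]
Also $V\xi\neq0$, because $\xi$ lies in the complexification of $\scr X_i$. So $\mu$ is an eigenvalue of $H$. \epf

Now assume (A2). We give each agent a model of the process from which $u$ has been eliminated. Choose $E_i$ with $E_iD_i=0$ so that $\bar C_i=E_iC_i$ has independent rows and kernel $\scr X_i$; matrices with no rows are allowed. Let $\bar y_i=E_iy_i=\bar C_ix$ and
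\[
\eta_i=\col\{y_j,\ j\in\scr N_i;\ \dot{\bar y}_i\}=\Phi_ix+\Psi_iu,
\]
where $\Phi_i=\col\{C_j,\,j\in\scr N_i;\,\bar C_iA\}$ and $\Psi_i=\col\{D_j,\,j\in\scr N_i;\,\bar C_iB\}$. Condition (A2) says that $\ker\Psi_i\subset\ker B$, so $G_i\Psi_i=B$ for some $G_i$. If $\bar C_i^+$ is a right inverse of $\bar C_i$, adding $\bar C_i^+([\,0\;\;I\,]-\bar C_iG_i)$ to $G_i$ does not change $G_i\Psi_i$. We may therefore assume that $\bar C_iG_i=[\,0\;\;I\,]$. Choose $S_i$ with $\ker S_i=\im\Psi_i$, and set $A_i=A-G_i\Phi_i$ and $R_i=S_i\Phi_i$. Then
\begin{equation}\label{model}
\dot x=A_ix+G_i\eta_i,\qquad S_i\eta_i=R_ix,\qquad \bar C_iA_i=0.
\end{equation}
Moreover
\begin{equation}\label{common}
\scr E_\mu=\{\xi:A_i\xi=\mu\xi,\ R_i\xi=0,\ i\in\m\}.
\end{equation}
To see this, note that $R_i\xi=0$ means $\Phi_i\xi+\Psi_i\upsilon^i=0$ for some $\upsilon^i$, and then $A_i\xi=A\xi+B\upsilon^i$. So the right side is contained in the left. Conversely, \eqref{hidden} implies $\bar C_i\xi=0$. Hence $\bar C_i(A\xi+B\upsilon^i)=0$ and $\Phi_i\xi+\Psi_i\upsilon^i=0$.

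Our observers are built around the equations
\begin{align}
\dot x_i={}&A_ix_i+G_i\eta_i+L_i(R_ix_i-S_i\eta_i)\nonumber\\
&+\sum_{j\in\scr N_i}F_{ij}(x_j-x_i)+v_i,\label{est}
\end{align}
in which $v_i=0$ unless otherwise specified. The errors $e_i=x_i-x$ obey
\begin{equation}\label{err}
\dot e_i=(A_i+L_iR_i)e_i+\sum_{j\in\scr N_i}F_{ij}(e_j-e_i)+v_i,
\end{equation}
which we write as $\dot e=\bar He+\sum_iJ_iv_i$.

No signal has to be differentiated. If $\dot{\bar y}_i$ enters agent $i$'s state equation with coefficient $P_i$, take $z_i$ to be that agent's state minus $P_i\bar y_i$. This removes the derivative, leaves the overall state matrix unchanged, and produces equations of the form \eqref{ob1}, \eqref{ob2}. This substitution is understood in all that follows.

\section{Distributed Observers}

\subsection{Strongly Connected Neighbor Graph $\N$}

Throughout this subsection $\N$ is strongly connected and (A1) and (A2) hold. By \eqref{common}, any $\mu$ with $\scr E_\mu\ne0$ is an eigenvalue of $\bar H$ for all gains. To move such eigenvalues we supply one agent with $\nu$ further measurements, each a sum of signals from all over the network. The following two propositions, proved in Section \ref{sec:analysis}, make this possible.

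\begin{proposition}\label{gains}
Let $p\in\m$ and $q\in\scr N_p\setminus\{p\}$, and let $\hat C$ be a real matrix which is injective on every $\scr E_\mu$. There are gains $L_i,F_{ij}$ for which $[\,J_p\;\;\bar HJ_p\;\cdots\;\bar H^{m-1}J_p\,]$ is nonsingular and $\dot e=\bar He$ is observable from $\col\{\hat Ce_p,\,e_q-e_p\}$.
\end{proposition}

By a \emph{filter network} we mean a feedback-free interconnection of strictly proper single-output filters with scalar external inputs $\sigma_1,\ldots,\sigma_m$. Each filter belongs to one agent $i$. It may be driven by $\sigma_j$, or by outputs of agent $j$'s filters, only if $j\in\scr N_i$.

\begin{proposition}\label{sum}
There are an agent $p$ and a list of even positive integers, depending only on $\N$, with the following property. For any real monic polynomials of these degrees there is a filter network whose filters have them as characteristic polynomials. Its last filter belongs to agent $p$ and, from zero initial state, has output
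\[
\frac1{c(s)}(\sigma_1+\cdots+\sigma_m),
\]
where $c$ is that filter's polynomial. The sum $\kappa$ of the degrees, with the last counted twice, is at most $32\Gamma$.
\end{proposition}

Fix this $p$ and $\kappa$, and let $\Lambda$ be a list of $mn+m-1+\nu\kappa$ complex numbers which is symmetric, that is, closed under conjugation. The construction has three steps. The first two are empty if $\nu=0$.

\emph{Step 1: The measurements.} Choose $[\,Q^*\;\;Q_0^*\,]$ with kernel $\im\col\{D,B\}$, and put $C^*=Q^*C+Q_0^*(A-A_p)$. Suppose $\xi\in\scr E_\mu$ and $C^*\xi=0$. Then for some $\upsilon$,
\[
C\xi+D\upsilon=0,\qquad A\xi+B\upsilon=A_p\xi=\mu\xi,
\]
so $\xi=0$ by (A1). By \eqref{common}, only finitely many $\scr E_\mu$ are nonzero, and each has dimension at most $\nu$. Hence for almost every real $T$ with $\nu$ rows, $\hat C=TC^*$ is injective on all of them. Fix such a $T$ and put $Q=TQ^*$, $Q_0=TQ_0^*$. Since $G_p\eta_p=(A-A_p)x+Bu$,
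\begin{equation}\label{Qy}
Qy=\hat Cx-Q_0G_p\eta_p .
\end{equation}

\emph{Step 2: Delivery.} Each entry of $Qy$ is a sum $\sigma_1+\cdots+\sigma_m$ in which $\sigma_j$ is a linear function of $y_j$. Use one network from Proposition \ref{sum} for each entry. Take the filters' spectra to be disjoint symmetric sublists of $\Lambda$, which is possible because their dimensions are even. Let $c_1,\ldots,c_\nu$ be the polynomials of the last filters, and let $\zeta$ be the vector of their outputs. Let $(C_0,A_0,B_0)$ be the companion realization of $\diag\{1/c_l\}$, whose state consists of its outputs and their derivatives. If the filters start at rest, then $\zeta=C_0\omega$, where $\dot\omega=A_0\omega+B_0Qy$ and $\omega(0)=0$. Agent $p$ also runs
\[
\dot{\hat\omega}=A_0\hat\omega+B_0(\hat Cx_p-Q_0G_p\eta_p)+v_0 .
\]
This step uses $\nu\kappa$ states in all. By \eqref{Qy}, $e_0=\hat\omega-\omega$ satisfies
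\begin{equation}\label{err0}
\dot e_0=A_0e_0+B_0\hat Ce_p+v_0 .
\end{equation}

\emph{Step 3: Closing the loop.} Let every agent run \eqref{est} with gains from Proposition \ref{gains}. Regard \eqref{err}, \eqref{err0} as one system with inputs $v_p,v_0$ and outputs
\[
e_q-e_p=x_q-x_p,\qquad C_0e_0=C_0\hat\omega-\zeta .
\]
All of these are accessible to agent $p$. If the outputs of a free motion vanish identically, then $e_0\equiv0$ because of the companion form. Then $\hat Ce_p\equiv0$, and so $e\equiv0$. The system is therefore observable. Since $v_0$ acts on all of $e_0$, Proposition \ref{gains} also shows that the first $m$ block columns of its controllability matrix have full row rank. By Lemma \ref{bp} below, a compensator of dimension $m-1$ at agent $p$ assigns the unused part of $\Lambda$ to the closed loop.

The filter networks are driven by $y$ alone. The overall state matrix $H$ is therefore block triangular, and its spectrum is $\Lambda$. If $x_i(0)=x(0)$ for all $i$, and the filters, $\hat\omega$ and the compensator start at rest, then the errors vanish identically whatever $u$ is. Any other solution differs from this one by a solution of $\dot z=Hz$. We have proved the following.

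\begin{theorem}\label{main}
Let $\N$ be strongly connected. There is an integer $\kappa\le32\Gamma$, depending only on $\N$, with the following property. Suppose \eqref{sys} satisfies (A1) and (A2) and has index $\nu$. Then for every symmetric list $\Lambda$ of
\[
mn+m-1+\nu\kappa
\]
complex numbers there are estimators \eqref{ob1}, \eqref{ob2} for which $H$ has spectrum $\Lambda$. For every input and all initial states, each error $x_i-x$ is a fixed linear function of a solution of $\dot z=Hz$. If $\ker B\subset\ker D$, the dimension is $mn+m-1$.
\end{theorem}

Without inputs this is Theorem 1 of \cite{wm}, less the hypothesis $C_i\ne0$. The next theorem, also proved in Section \ref{sec:analysis}, shows that the term $\nu\kappa$ has the right size.

\begin{theorem}\label{lower}
Let $\N$ be connected and undirected, meaning that its arcs come in opposite pairs, and let $\nu$ be an integer with $0\le2\nu\le n$. There is an $n$-dimensional system \eqref{local} satisfying (A1) and (A2), with index at most $\nu$, for which every distributed observer, of any rate, has dimension at least
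\[
(mn+\nu\Gamma)/22 .
\]
If the readout \eqref{wide} is allowed, the dimension is still at least $\nu(\Gamma-3m)/12$.
\end{theorem}

Take $\nu=\lfloor n/2\rfloor$ with $n\ge2$. On any connected undirected graph, the worst-case dimension over all $n$-dimensional systems satisfying (A1) and (A2) is then within absolute constant factors of $n\Gamma$. It is of order $mn$ on square grids and of order $mn\log m$ on paths and rings.

\subsection{Observers of Least Dimension}

We now ask when the bound $n_i\ge\dim\scr X_i$ can be attained. In contrast with the input-free case, the agents' models $A_i$ differ, and part of the state may reveal itself only through their disagreement. The next proposition exploits this disagreement without additional states. A \emph{coupling} on $\scr W^m$ is a linear map of the form $(Fe)_i=\sum_{j\in\scr N_i}F_{ij}(e_j-e_i)$.

\begin{proposition}\label{static}
Let $\N$ be strongly connected, let $\scr W$ be a finite-dimensional real space, and let $X$ be a linear map on $\scr W^m$. Define $X_i$ by $X(\xi,\ldots,\xi)=(X_1\xi,\ldots,X_m\xi)$. Suppose that $X_1\xi=\cdots=X_m\xi=\mu\xi$ has no complex solution with $\xi\ne0$ and $\re\mu\ge-\alpha$. Then $X+F$ is $\alpha$-stable for some coupling $F$.
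\end{proposition}

The proof is in Section \ref{sec:analysis}. The hypothesis is plainly necessary as well; see \cite{bmz} for the obstruction posed by common modes.

Assume that $\N$ is strongly connected, that (A2) holds, and that $\scr E_\mu=0$ for $\re\mu\ge-\alpha$. Use \eqref{est} with gains $L_i,F_{ij}$ whose images lie in $\scr X_i$. Since $\bar C_i(G_i-L_iS_i)=[\,0\;\;I\,]$ and $\bar C_iA_i=0$, the state $z_i=x_i-P_i\bar y_i$ satisfies $\bar C_i\dot z_i=0$ identically, and $\bar C_iP_i=I$. We may thus confine $z_i$ to $\scr X_i$. Then $e_i\in\scr X_i$, and $H$ is the restriction of $\bar H$ to $\scr X=\scr X_1\times\cdots\times\scr X_m$. It remains to make $H$ $\alpha$-stable.

The first stage is a triangular decomposition in the spirit of \cite{ms,nozal}. We maintain $A_i$-invariant subspaces $\scr U_i\subset\scr X_i\cap\ker R_i$ such that $H$ acts as $\diag\{A_i\}$ on $\scr U=\prod_i\scr U_i$ and induces an $\alpha$-stable map on $\scr X/\scr U$. Initially $F_{ij}=0$, $\scr U_i$ is the unobservable subspace of $(R_i,A_i)$ on $\scr X_i$, and $L_i$ makes $A_i+L_iR_i$ $\alpha$-stable on $\scr X_i/\scr U_i$.

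Suppose $\scr U_i\not\subset\scr U_j$ for some $j\in\scr N_i$. Let $O$ be a matrix with kernel $\scr U_j$, and let $\scr U_i^+\subsetneq\scr U_i$ be the unobservable subspace of $(O,A_i)$ on $\scr U_i$. Choose $Z$ with image in $\scr U_i$ so that $A_i-ZO$ is $\alpha$-stable on $\scr U_i/\scr U_i^+$, and add $ZO$ to $F_{ij}$. This does not alter the map on $\scr X/\scr U$. On $\scr U$ it only replaces $A_i$ by $A_i-ZO$. So we may replace $\scr U_i$ by $\scr U_i^+$.

The process ends with $\scr U_i\subset\scr U_j$ whenever $j\in\scr N_i$. By strong connectivity, all $\scr U_i$ then equal one subspace $\scr W$. By \eqref{common}, Proposition \ref{static} applies to $\diag\{A_i\}$ on $\scr W^m$. Extend the gains it provides to maps $\R^n\to\scr W$ and add them to the $F_{ij}$. The map on $\scr X/\scr W^m$ is unaffected, so $H$ is $\alpha$-stable. Together with Lemma \ref{nec}, this proves the following.

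\begin{theorem}\label{least}
Let $\N$ be strongly connected and let (A2) hold. If $\scr E_\mu=0$ whenever $\re\mu\ge-\alpha$, there is a distributed observer of rate $\alpha$ with $n_i=\dim\scr X_i$ for all $i$. If $\alpha$ is fast, no observer of rate $\alpha$ has a smaller $n_i$, and the condition on $\scr E_\mu$ is necessary for attaining all of these dimensions. In particular, they are attainable at every rate if and only if $\nu=0$.
\end{theorem}

Without inputs, $\sum_i\dim\scr X_i$ is the dimension obtained in \cite{han2}. With inputs, the agents may share an undetectable subspace. For example, let two mutual neighbors sense $y_i=\col\{b,u_i\}$, where
\[
\dot a=u_1,\qquad\dot b=-a+u_1+u_2 .
\]
The $a$-axis is undetectable for each agent, so the joint detectability condition of \cite{yang,cao1} fails. Yet the one-dimensional estimators $\dot a_1=u_1+f(a_2-a_1)$ and $\dot a_2=a_2+\dot b-u_2+g(a_1-a_2)$ exchange only estimates and have error polynomial $s^2+(f+g-1)s-f$. Every rate is attainable, but only with a repulsive gain $f<0$.

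\subsection{Non-Strongly Connected Neighbor Graph $\N$}

As in \cite{pm,wm}, a \emph{source} is a strongly connected component which no arc enters from outside. Its \emph{subsystem} is \eqref{sys} with only that component's outputs retained. The estimators in a source form an observer for its subsystem, so Lemma \ref{nec}(a) applies to them.

Conversely, suppose that (A2) holds and no source's subsystem has a zero. Theorem \ref{main} serves each source with two or more vertices. For a one-vertex source, $(R_i,A_i)$ is observable by \eqref{common}, and $L_i$ suffices. Attach the other agents to the sources by a directed forest. For such an agent $i$, with parent $j$, let the only nonzero gain in \eqref{est} be $F_{ij}$, equal to $g$ times a projection onto $\scr X_i$, and confine $z_i$ to $\scr X_i$. Then $H$ is block triangular. The new diagonal blocks $A_i|_{\scr X_i}-gI$ are $\alpha$-stable for large $g$.

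\begin{corollary}
For an arbitrary $\N$, distributed observers of every rate exist if and only if (A2) holds and no source's subsystem has a zero. In that case $\dim\scr X_i$ states suffice for each agent $i$ outside the sources.
\end{corollary}

\section{Feedback Control Theory}

Three known facts are needed. The first is a special case of the results of Corfmat and Morse \cite{cm}, the second is the theorem of Brasch and Pearson \cite{bp}, and the third is a standard high-gain argument. The first two also underlie \cite{wm}. Short proofs are included, and the symbols in this section are generic.

\begin{lemma}\label{row}
Let $(H,J)$ be controllable, let $Y\ne0$, and let $h$ be a row such that $(\col\{Y,h\},H)$ is observable. Then $(Y,H+Jfh)$ is observable for some real $f$.
\end{lemma}

\pf{Lemma \ref{row}} Choose a real $b\in\im J$ such that $Y(sI-H)^{-1}b\not\equiv0$ and $b\notin\im(\lambda I-H)$ for every eigenvalue $\lambda$ of $H$. By controllability, this excludes only finitely many proper subspaces of $\im J$. Suppose $t\ne0$, $v\ne0$, $(H+tbh)v=\mu v$ and $Yv=0$. Observability forces $hv\ne0$. Since $(\mu I-H)v=t(hv)b$, the number $\mu$ is not an eigenvalue of $H$, and
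\[
Y(\mu I-H)^{-1}b=0,\qquad t\,h(\mu I-H)^{-1}b=1 .
\]
This is possible for only finitely many $\mu$, and hence for only finitely many $t$. Take $Jf=tb$ for any other real $t\neq0$. \epf

\begin{lemma}\label{bp}
Let $H$ be $k\times k$, let $(Y,H)$ be observable, and let $[\,J\;\;HJ\;\cdots\;H^{m-1}J\,]$ have rank $k$. Every real monic polynomial $\psi$ of degree $k+m-1$ is the closed-loop characteristic polynomial of $(Y,H,J)$ with some output feedback compensator of dimension $m-1$.
\end{lemma}

\pf{Lemma \ref{bp}} Static feedback preserves the rank hypothesis. By repeated use of Lemma \ref{row}, we may therefore assume that $(c,H)$ is observable for a single row $c$ of $Y$. Let $\chi=\det(sI-H)$ and $q(s)=\sum_{t<m}q_ts^t$. The strictly proper part of $c(sI-H)^{-1}Jq(s)$ is $c(sI-H)^{-1}\sum_tH^tJq_t$, which can be any strictly proper function with denominator $\chi$. Choose $q$ so that
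\[
r=\psi/\chi+c(sI-H)^{-1}Jq
\]
is a polynomial. Then $r$ is monic of degree $m-1$. The single-input compensator $q/r$ has a realization with characteristic polynomial $r$. The closed-loop polynomial is $\chi\,(r-c(sI-H)^{-1}Jq)=\psi$. \epf

\begin{lemma}\label{high}
Let $X$ and $J$ act on a space which is the direct sum of $\ker J$ and $\im J$, and let $P$ be the projection onto $\ker J$ along $\im J$. If $J|_{\im J}$ is $0$-stable and $PX|_{\ker J}$ is $\alpha$-stable, then $X+gJ$ is $\alpha$-stable for all large $g$.
\end{lemma}

\pf{Lemma \ref{high}} Let $a$ and $b$ be the components in $\ker J$ and $\im J$. Take quadratic Lyapunov functions for $PX|_{\ker J}+\alpha I$ and $J|_{\im J}$ with derivatives $-|a|^2$ and $-|b|^2$. Along the flow of $X+\alpha I+gJ$, their sum has derivative at most $-|a|^2+k|a||b|+(k-g)|b|^2$, with $k$ independent of $g$. This is negative definite for large $g$. \epf

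\section{Analysis}\label{sec:analysis}

We first prove the two propositions behind Theorem \ref{main}, then the lower bound, and finally Proposition \ref{static}.

\pf{Proposition \ref{gains}} Let $Y_ie=\col\{R_ie_i;\ e_j-e_i,\ j\in\scr N_i\}$. Then $\bar H=\diag\{A_i\}+\sum_iJ_i\Theta_iY_i$, where the gains $\Theta_i$ are unconstrained. A full rank condition which holds for one choice of gains holds generically, that is, outside a proper algebraic set.

Fix $i$ and a spanning tree directed away from $i$. Write $k^-$ for the parent of $k$, and choose distinct positive numbers $f_k$. Consider the scalar equations $\dot\xi_i=v$ and $\dot\xi_k=f_k(\xi_{k^-}-\xi_k)$, $k\ne i$, with state matrix $F$. The transfer function to $\xi_k$ is $s^{-1}\prod_l f_l/(s+f_l)$, where $l\ne i$ runs along the path from $i$ to $k$. These $m$ functions are linearly independent, because a deepest vertex occurring in a combination contributes a pole which no other term has. So this system is controllable. Now let $\bar H=\diag\{A_k\}+gF\otimes I$. Since $\bar H/g\to F\otimes I$, the matrix $[\,J_i\;\cdots\;\bar H^{m-1}J_i\,]$ is nonsingular for large $g$. Generically it is therefore nonsingular for all $i$ at once.

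Let $Y_0e=\col\{\hat Ce_p,e_q-e_p\}$, so that $Y_0\ne0$. An eigenvector of $\bar H$ annihilated by $Y_1,\ldots,Y_m$ has equal components, and by \eqref{common} these lie in some $\scr E_\mu$. It is thus not annihilated by $Y_0$. Hence $\bar H$ is observable from $\col\{Y_0,\ldots,Y_m\}$ for all gains.

Now delete the rows of $Y_1,\ldots,Y_m$ from this output, one at a time. To delete a row $h$ of $Y_i$, take gains for which the current output gives observability and $(\bar H,J_i)$ is controllable. Apply Lemma \ref{row}. Adding $J_ifh$ is a change of $\Theta_i$, so the shortened output gives observability for some gains, and hence generically. In the end only $Y_0$ remains. \epf

The terms of a sum must all pass through the same filter if the unknown inputs are to cancel. Equalizing two signals which have traveled $t$ arcs takes about $t$ states. We therefore merge the signals at geometrically increasing distances.

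\pf{Proposition \ref{sum}} Suppose an agent has access to signals $a_l^{-1}\tau_l$, where the $a_l$ are polynomials. If $c$ is monic and of greater degree than every $a_l$, the agent can form $c^{-1}\sum_l\tau_l$. It uses one filter, with transfer matrix $[\,a_1/c\;\;a_2/c\;\cdots]$, realized in observer form with characteristic polynomial $c$. Call this a merge.

Let $k^*$ be the least $k\ge0$ with $2^k\ge\varrho$. For $0\le k\le k^*$, let $\scr S_k$ be a set of $\gamma_{2^k}$ vertices which every vertex can reach in at most $2^k$ arcs. Then $\scr S_{k^*}$ is a single vertex $p$. Put $\scr S_{-1}=\m$, with agent $j$ holding $\sigma_j$.

At stage $k\ge0$, each agent in $\scr S_{k-1}$ sends its signal to one agent in $\scr S_k$ along a path of at most $2^k$ arcs. At each interior vertex the signal passes through its own filter $1/a$, with $a$ quadratic. Each agent in $\scr S_k$ merges what it receives, using a polynomial of degree $2^{k+2}$. This is legitimate because the arriving denominators have degree at most $2^{k+1}+2(2^k-1)<2^{k+2}$. After every stage each $\sigma_j$ occurs in exactly one partial sum, so the last merge has the required output. All the polynomials are arbitrary.

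The merges of stage $k$ use $2^{k+2}\gamma_{2^k}$ states, and the paths of stage $k+1$ use no more than that. The paths of stage $0$ use none. Counting the last filter twice, we get $\kappa\le8\sum_{k=0}^{k^*}2^k\gamma_{2^k}$. The sequence $\gamma_t$ is nonincreasing. So $2^k\gamma_{2^k}\le4\gamma_k$ for $k=0,1$, while for $2\le k\le k^*$,
\[
2^k\gamma_{2^k}\le4\sum_{2^{k-2}<t\le2^{k-1}}\gamma_t,\qquad 2^{k-1}<\varrho .
\]
Summing gives $\kappa\le32\Gamma$. \epf

The next proof shows that every observer must pay for each of these distance scales separately.

\pf{Theorem \ref{lower}} Let $x=\col\{x^1,x^2,x^3\}$, with $x^1,x^2,u_i\in\R^\nu$ and $x^3\in\R^{n-2\nu}$, and let
\[
\dot x^1=x^2+\sum_{i\in\m}u_i,\qquad \dot x^2=0,\qquad\dot x^3=0 .
\]
Agent $i$ senses $x^1$ and $u_i$, and agent $1$ also senses $x^3$. The system is jointly observable, so (A1) holds. Since $\im B\cap\scr X_i=0$, (A2) holds. Vectors in $\scr E_\mu$ have $x^1=0$ and $x^3=0$, so the index is at most $\nu$. Let $n^*$ be the dimension of an observer. We shall show that for either readout
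\begin{equation}\label{count}
n^*\ge\nu(\Gamma-3m)/12 .
\end{equation}
This suffices. Indeed every $\alpha\ge0$ is fast here, so for the readout \eqref{ob2} Lemma \ref{nec} gives $n^*\ge(m-1)(n-\nu)\ge mn/4\ge m\nu/2$. Therefore $mn+\nu\Gamma\le4n^*+12n^*+3m\nu\le22n^*$.

Inequality \eqref{count} is trivial if $\nu=0$ or $\varrho\le2$, so assume otherwise. Fix an agent $o$. Let $\phi_j(s)$ be the observer's $\nu\times\nu$ transfer matrix from the component $u_j$ of $y_j$ to agent $o$'s estimate of $x^2$. Apply \eqref{interp} with $\xi=0$, $u_j=-u_l$, and the other inputs zero. This shows that all $\phi_j$ equal one matrix $\phi$. Apply it again with $s=0$, $x^1=0$, $x^3=0$, $u_1=-x^2$, and the other inputs zero. This gives $\phi(0)=-I$, so $\det\phi\not\equiv0$.

Let $K_j$ be the block of columns of $K$ which multiplies $u_j$. Let $M$ be the coefficient of $z$ in agent $o$'s estimate of $x^2$. Write $\scr B(j,r)$ for the set of vertices reachable from $j$ in at most $r$ arcs. The columns of $H^tK_j$ are supported on the states of the agents in $\scr B(j,t+1)$, and $M$ reads only agents in $\scr N_o$. Some vertex $j$ needs at least $\varrho$ arcs to reach $o$. For this $j$ there is no feedthrough in $\phi_j$, and $MH^tK_j=0$ for $t\le\varrho-3$. Since $\phi_j=\phi$, the same is true of every $j$. Hence
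\begin{equation}\label{shift}
M(sI-H)^{-1}H^tK_j=s^t\phi(s),\quad j\in\m,\ 0\le t\le\varrho-2 .
\end{equation}

For each $k\ge0$ with $4^k<\varrho$, let $\scr P_k$ be a maximal set of vertices with pairwise distances greater than $3\cdot4^k$. By maximality, $|\scr P_k|\ge\gamma_{3\cdot4^k}$. Call the sets $\scr B(j,4^k)$, $j\in\scr P_k$, the balls of level $k$.

We construct successively coarser partitions $\scr C_k$ of $\m$ such that two vertices in one cell of $\scr C_k$ are at distance at most $4^{k+1}$. Let $\scr C_{-1}$ consist of singletons. No cell of $\scr C_{k-1}$ meets two balls of level $k$, for their centers would then be within distance $3\cdot4^k$. Form $\scr C_k$ by uniting, for each such ball, the cells which meet it. Each union lies within distance $2\cdot4^k$ of a center, so the distance bound persists. Every ball of level at most $k$ now lies in a single cell of $\scr C_k$, and distinct balls of level $k$ lie in distinct cells.

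We claim that the columns of the matrices
\begin{equation}\label{vectors}
H^tK_j,\qquad j\in\scr P_k,\quad\lfloor4^{k-1}\rfloor\le t<4^k,\quad 4^k<\varrho,
\end{equation}
are linearly independent. Each is supported on the corresponding ball. Suppose that $\sum H^tK_ja_{jt}=0$ is a nontrivial relation. Choose $a_{j^*t^*}\ne0$ with $t^*$ maximal, and let $k$ be the level of $t^*$. Project the relation onto the states of the agents in the cell of $\scr C_k$ which contains $j^*$. Every term is either kept whole or removed. The only term with exponent $t^*$ which is kept is that of $j^*$. Multiply by $M(sI-H)^{-1}$ and use \eqref{shift} to get
\[
\phi(s)\,\bigl(a_{j^*t^*}s^{t^*}+\text{terms of lower degree}\bigr)=0 .
\]
This contradicts $\det\phi\not\equiv0$, and the claim follows.

Level $k$ has at least $\frac34\cdot4^k$ values of $t$. It therefore contributes at least
\[
\tfrac34\,\nu\,4^k\gamma_{3\cdot4^k}\ \ge\ \frac{\nu}{12}\sum_{3\cdot4^k\le t<3\cdot4^{k+1}}\gamma_t
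\]
columns. These ranges of summation cover $3\le t\le\varrho$, and $\gamma_0+\gamma_1+\gamma_2\le3m$. This proves \eqref{count}. \epf

The same argument applies to a directed ring whose size $m\geq4$ is a power of two. There $\varrho=m-1$, and \eqref{shift} still holds. For $\ell=2,4,\ldots,m/2$, use as cells the dyadic intervals of length $\ell$. In \eqref{vectors}, let $j$ be the first vertex of a cell and let $\ell/2-1\le t\le\ell-2$. The result is $n^*\ge\frac12\nu m\log_2(m/2)$, for either readout. With $n=2$ and $\nu=1$, this already exceeds $mn+m-1$ at $m=128$.

We turn to Proposition \ref{static}. Strongly coupled agents are known to follow a weighted average of their individual dynamics \cite{ls}. We need averages with negative weights, and the next lemma supplies them.

\begin{lemma}\label{signed}
Let $\N$ be strongly connected. Let $w\in\R^m$ have one positive entry and $m-1$ negative entries, with sum $1$. There is a coupling $L_w$ on $\R^m$ whose kernel is spanned by the all-ones vector $\mathbf 1$, whose image is $\ker w'$, and which is $0$-stable on its image.
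\end{lemma}

\pf{Lemma \ref{signed}} Scale the rows of the Laplacian of $\N$ by its positive left null vector. The resulting $L$ has zero row and column sums, so $\xi'L\xi=\frac12\sum_{i\ne j}|L_{ij}|(\xi_i-\xi_j)^2$. This is positive unless $\xi$ is a multiple of $\mathbf 1$. Let $\Omega=\diag\{w_i\}$ and $L_w=\Omega^{-1}L$. The kernel and image are as stated.

The form $\xi'\Omega\xi$ has signature $(1,m-1)$ and is positive at $\mathbf 1$. It is therefore negative definite on the $\Omega$-orthogonal complement of $\mathbf 1$, which is $\ker w'$. On that subspace, $-\xi'\Omega\xi$ is a Lyapunov function for $\dot\xi=L_w\xi$ with negative definite derivative $-2\xi'L\xi$. \epf

\pf{Proposition \ref{static}} We use induction on $\dim\scr W$. Put $\Delta_i=X_i-X_1$ and $\Delta=\col\{\Delta_i\}$. If $\Delta=0$, then $X_1$ is $\alpha$-stable by hypothesis. Apply Lemma \ref{high} with $J=L_w\otimes I$, for any $w$ as in Lemma \ref{signed}. The map $PX|_{\ker J}$ is similar to $X_1$, and we are done. This includes the case $\scr W=0$.

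Otherwise choose $p$ and a linear functional $c$ with $d=c\Delta_p\ne0$. Let $\scr D=\ker d$. For $b\notin\scr D$, let $\Pi_b=I-bd/(db)$ be the projection onto $\scr D$ along $b$.

\emph{Choice of $b$.} Fix $b_0$ with $db_0=1$. An eigenvector of $\Pi_{b_0}X_1|_{\scr D}$ annihilated by $dX_1$ and $\Delta$ is an eigenvector of every $X_i$, with the same eigenvalue. That eigenvalue thus has real part less than $-\alpha$. By output injection, there are $k\in\scr D$ and a map $Z$ into $\scr D$ for which
\begin{equation}\label{inj}
\Pi_{b_0}X_1-kdX_1+Z\Delta=\Pi_bX_1+Z\Delta,\quad b=b_0+k,
\end{equation}
is $\alpha$-stable on $\scr D$. The right side stays $\alpha$-stable under small changes of $b$. We may therefore take $b$ outside the proper subspaces $\ker c$ and $\Delta_i\scr D$, $i\in\m$. Rescale $b$ so that $cb=1$, which does not change $\Pi_b$.

\emph{Reduction.} Put $\mathbf b=(b,\ldots,b)$ and $\varphi(e)=c((Xe)_p-(Xe)_1)$, and define
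\[
\scr K=\{e:ce_1=\cdots=ce_m\},\qquad \scr S=\scr K\cap\ker\varphi .
\]
Since $\varphi(\mathbf b)=db\ne0$, we have $\scr K=\scr S\oplus\R\mathbf b$ and $\dim\scr S=m\dim\scr D$. Let $\pi$ apply $\Pi_b$ to each component. Then $\ker\pi\cap\scr K=\R\mathbf b$, so $\pi$ maps $\scr S$ bijectively onto $\scr D^m$. Define $\bar X=\pi X(\pi|_{\scr S})^{-1}$.

For $\xi\in\scr D$, the vector $(\xi,\ldots,\xi)$ lies in $\scr S$ and is fixed by $\pi$. Hence $\bar X_i=\Pi_bX_i|_{\scr D}$. Suppose $\bar X_i\xi=\mu\xi$ for all $i$, with $\xi\ne0$. Then $\Pi_b\Delta_i\xi=0$. As $\Pi_b$ is injective on $\Delta_i\scr D$ and on its complexification, $\Delta\xi=0$. So $\mu$ is an eigenvalue of the right side of \eqref{inj}, and $\re\mu<-\alpha$.

By induction, $\bar X+\bar F$ is $\alpha$-stable for some coupling $\bar F$ on $\scr D^m$. Define a coupling $F$ on $\scr W^m$ by $F_{ij}=(I-bc)\bar F_{ij}\Pi_b$, and put $Y=X+F$. Then $cF_{ij}=0$, and
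\begin{equation}\label{sim}
\pi Y=(\bar X+\bar F)\pi\quad\text{on }\scr S .
\end{equation}

\emph{Stabilization.} For $w\in\R^m$ with sum $1$, define $P_w$ by
\[
(P_we)_i=e_i-b\,ce_i+b\sum_jw_j\,ce_j .
\]
This is the projection onto $\scr K$ along $\{\xi\otimes b:w'\xi=0\}$. Let $\delta_i$ be the $i$th unit vector, and take $w=\delta_1+\theta(\delta_p-\delta_1)$. Because $cF_{ij}=0$,
\[
P_wY=P_{\delta_1}Y+\theta\,\mathbf b\varphi .
\]
Apply Lemma \ref{high} on $\scr K$ with $J=\pm\mathbf b\varphi$, the sign being chosen so that $\pm db<0$. Here $\ker J=\scr S$ and $\im J=\R\mathbf b$. Both $P_{\delta_1}$ and the projection $P$ of that lemma change vectors only by elements of $\ker\pi$. So by \eqref{sim}, $PP_{\delta_1}Y|_{\scr S}$ is similar to $\bar X+\bar F$. It follows that $P_wY|_{\scr K}$ is $\alpha$-stable for some $\theta$ with $|\theta|>1$.

This $w$ has exactly one positive entry. Perturb it, keeping its sum equal to $1$, so that all its other entries are negative. If the perturbation is small, $P_wY|_{\scr K}$ remains $\alpha$-stable. Since $bc$ is a projection, Lemma \ref{signed} shows that the coupling $J=L_w\otimes bc$ has kernel $\scr K$ and image $\ker P_w$, and is $0$-stable on its image. By Lemma \ref{high}, $X+F+gJ$ is $\alpha$-stable for large $g$. \epf

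\section{Concluding Remarks}

Under the necessary conditions (A1) and (A2), free spectrum assignment on a strongly connected graph survives the introduction of local inputs. It takes no more states than in the input-free theorem of \cite{wm} when the index $\nu$ is zero. In general it takes $O(\nu\Gamma)$ more, and on undirected graphs with $n\ge2\nu$ the total is optimal in the worst case up to a constant factor.

Several questions remain. We have not matched the upper bound on every directed graph, nor optimized the constants, nor found the least dimension for an individual system with $\nu>0$. Theorem \ref{least} prescribes a rate rather than a whole spectrum, and its gains may be large. Finally, all the designs require knowledge of the whole system and graph.

\end{document}
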